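# Short Local Convergence Proofs for Two Decomposition Methods for Partially Separable Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs for the two convergence theorems of DeMiguel and Nogales (2008), one of which needs a correction. We assume Lipschitz second derivatives, linear independence of the active constraints, strict complementarity, and second-order sufficiency. Local quadratic convergence of the modified Schur interior-point method is proved in full, and without the constraint qualification originally imposed on the subproblems. Local superlinear convergence of the Gauss-Seidel bilevel decomposition algorithm is proved under the original hypotheses, which include linear independence in the subproblems, together with any one of three conditions. The simplest is that the two multiplier vectors are equal at the start. A counterexample shows that this theorem is false as printed, so some added condition is necessary.

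*Key words:* decomposition algorithms; Schur complement; interior-point methods; local convergence

*MSC subject classification:* Primary: 49M27; secondary: 90C30, 90C51

## 1. Introduction.

A *partially separable nonlinear program* has the form

$$
\min_{x,y_1,\dots,y_N}\ \sum_{j=1}^N F_j(x,y_j)\quad\text{s.t.}\quad c_j(x,y_j)\ge 0,\quad j=1,\dots,N, \tag{1}
$$

with smooth, possibly nonconvex, functions. The *global* variables $x$ are the only link between the subproblems in the *local* variables $y_j$.

DeMiguel and Nogales [4] state two theorems on decomposition methods for (1). Their Theorem 5.1 asserts local superlinear convergence of a Gauss-Seidel *bilevel decomposition algorithm* (BDA). Its proof passes through an auxiliary algorithm with a block triangular matrix, splits the error into five terms, and imports a step-size lemma from Yamashita and Yabe [11]. Their Theorem 7.1 asserts local quadratic convergence of a modified *Schur interior-point method* (SIPM). Its proof uses a singular value decomposition of the active Jacobian and the theory of degenerate problems of Vicente and Wright [10].

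We know of no other proof of either theorem. The closest later results concern different algorithms and also rest on general interior-point theory. Engelmann et al. [6] prove superlinear convergence of a decentralized Schur complement method, assuming a positive definite Hessian and unit steps, from results of Byrd et al. [1]. Lou et al. [8] obtain a superlinear rate without linear independence in the subproblems, by reducing their method locally to a basic interior-point iteration.

The proofs below use one identity for null vectors and one Taylor expansion, and invoke no result from these papers. For the BDA, the master step makes $x$ so accurate that the subproblem step is in effect a Newton step at $x=x^*$. For the SIPM, only the full Newton matrix needs a bounded inverse. The subproblem matrix need only be nonsingular, and near the solution positivity of the slacks and multipliers ensures this.

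We obtain Theorem 7.1 of [4] with fewer hypotheses. Theorem 5.1 of [4] cannot be proved exactly as printed, because the algorithm keeps two multiplier vectors with separate step sizes, and one of them can stall. We prove it when the two vectors start out equal. We also prove it for all nearby interior starting points if that one step size is changed, or if the barrier parameter does not decrease too fast.

The tools are classical. Proposition 3.1 is the nonsingularity argument of Fiacco and McCormick [7], and Proposition 3.2 is the usual estimate for perturbed Newton steps (compare Dembo et al. [3]). Bounding step sizes through the complementarity equation goes back at least to El-Bakry et al. [5] and Yamashita and Yabe [11]. Estimating $x$ before the local variables is already part of the proof in [4]. Proposition 5.1 applies the argument behind the Finsler–Debreu lemma (Debreu [2]) to the condensed Newton matrix (see Pacaud et al. [9]).

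Section 2 lists the assumptions, and §3 proves two facts about the Newton system. Section 4 treats the BDA and gives the counterexample, §5 treats the SIPM, and §6 summarizes.

## 2. Notation and assumptions.

After stacking the subproblems and adding slacks, (1) becomes

$$
\min_{x,y,r}\ F(x,y)\quad\text{s.t.}\quad c(x,y)-r=0,\quad r\ge0. \tag{2}
$$

Let $\lambda$ and $\sigma$ be the multipliers of the equations and the bounds. Write $z=(x,y)$, $\hat y=(y,r,\lambda,\sigma)$, and $w=(x,\hat y)$. Let $B=\nabla_z c$, with rows $B_i$, and let $H=\nabla^2_{zz}(F-\lambda^Tc)$. With $R=\operatorname{diag}(r)$, $\Sigma=\operatorname{diag}(\sigma)$, and $e$ the vector of ones, the perturbed Karush-Kuhn-Tucker (KKT) residual and its Jacobian are

$$
g(w;\mu)=\begin{pmatrix}\nabla_zF-B^T\lambda\\ \lambda-\sigma\\ r-c\\ \mu e-R\sigma\end{pmatrix},\qquad
K(w)=\begin{pmatrix}H&0&-B^T&0\\0&0&I&-I\\-B&I&0&0\\0&-\Sigma&0&-R\end{pmatrix}. \tag{3}
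$$

Fix a KKT point $w^*$, so that $g(w^*;0)=0$ and $r^*,\sigma^*\ge0$. A star denotes evaluation at $w^*$, and $\mathcal I=\{i:r_i^*=0\}$. The following hypotheses are those of [4], written with the slacks eliminated.

**Assumption A.1.** *$F$ and $c$ have Lipschitz second derivatives near $z^*$.*

**Assumption A.2.** *The rows $B_i^*$, $i\in\mathcal I$, are linearly independent.*

**Assumption A.3.** *$\sigma_i^*>0$ for all $i\in\mathcal I$.*

**Assumption A.4.** *$u^TH^*u>0$ whenever $u\ne0$ and $B_i^*u=0$ for all $i\in\mathcal I$.*

The BDA also requires the strong linear independence constraint qualification.

**Condition C.1.** *The rows $\nabla_yc_i(z^*)$, $i\in\mathcal I$, are linearly independent.*

We write $\delta=\|w-w^*\|$, and at an iterate $\delta_k=\|w_k-w^*\|$ and $g_k=g(w_k;0)$. The algorithms stop if $g_k=0$. Estimates with $O$ or $\Theta$ hold for all sufficiently small $\delta$, with constants that depend only on the problem and on the bounds imposed on the parameters.

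As in any local theorem, those bounds are fixed before $w_0$ is chosen. In particular, the conditions $\mu_k=o(\|g_k\|)$ and $1-\gamma_k=o(1)$ mean that

$$
\mu_k/\|g_k\|+(1-\gamma_k)\le\theta(k,\|g_k\|) \tag{4}
$$

for a fixed bounded function with $\theta(k,t)\to0$ as $(k,t)\to(\infty,0)$. This covers both prescribed null sequences and rules based on the residual.

## 3. The Newton system.

Partition $g$ and $K$ according to $w=(x,\hat y)$:

$$
g=\begin{pmatrix}g^{(1)}\\ g^{(2)}\end{pmatrix},\qquad K=\begin{pmatrix}W&-\hat A^T\\-\hat A&M\end{pmatrix}.
$$

If $K$ and $M$ are nonsingular, so is the Schur complement $S=W-\hat A^TM^{-1}\hat A$, because $\det K=\det M\det S$. The system $K\Delta w=-g$ is then equivalent to

$$
S\Delta x=-\big(g^{(1)}+\hat A^TM^{-1}g^{(2)}\big), \tag{5}
$$

$$
M\Delta\hat y=-g^{(2)}+\hat A\Delta x. \tag{6}
$$

The first proposition gives nonsingularity at the solution.

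**Proposition 3.1.** *Under Assumptions A.1–A.4, $K^*$ is nonsingular. If Condition C.1 also holds, $M^*$ is nonsingular.*

*Proof.* At any point $w$, let $d$ be a null vector of $K$, or a null vector of $M$ extended by $d_x=0$. In both cases $d_z^T(Hd_z-B^Td_\lambda)=0$, so (3) gives

$$
d_\lambda=d_\sigma,\qquad d_r=Bd_z,\qquad \Sigma d_r+Rd_\sigma=0,\qquad d_z^THd_z=d_r^Td_\sigma. \tag{7}
$$

At $w^*$, the third equation and A.3 give $d_{r,i}=0$ for $i\in\mathcal I$ and $d_{\sigma,i}=0$ for $i\notin\mathcal I$. Hence $d_z^TH^*d_z=0$, and A.4 forces $d_z=0$, so $d_r=0$. What remains is $(B^*)^Td_\sigma=0$ in the case of $K^*$, and $\nabla_yc(z^*)^Td_\sigma=0$ in the case of $M^*$. By A.2 or C.1, respectively, $d_\lambda=d_\sigma=0$. $\square$

By A.1, $K$ is Lipschitz near $w^*$, so Taylor's theorem gives, for $\mu\ge0$,

$$
g(w;\mu)=K^*(w-w^*)+O(\delta^2+\mu). \tag{8}
$$

The second proposition estimates a Newton step whose matrix is evaluated at a nearby point $v$.

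**Proposition 3.2.** *Under Assumptions A.1–A.4, $\|g(w;0)\|=\Theta(\delta)$. If $\delta$ is small and $v-w^*=O(\delta)$, then $K(v)$ is nonsingular and the solution of $K(v)\Delta w=-g(w;\mu)$ satisfies*

$$
w+\Delta w-w^*=O(\delta^2+\mu). \tag{9}
$$

*Proof.* The first claim follows from (8) and Proposition 3.1. Since $K(v)=K^*+O(\delta)$, the inverse of $K(v)$ exists and is bounded. By (8),

$$
K(v)(w+\Delta w-w^*)=K(v)(w-w^*)-g(w;\mu)=O(\delta^2+\mu).\qquad\square
$$

## 4. The Gauss-Seidel BDA.

### 4.1. The algorithm.

The algorithm of [4, Figure 5] starts with $r_0,\lambda_0,\sigma_0>0$. Given $w=w_k$, $\mu=\mu_k>0$, and $\gamma=\gamma_k\in(0,1)$, it proceeds as follows.

1. **Master step.** Solve (5), with all quantities evaluated at $w$, and set $x^+=x+\Delta x$.
2. **Subproblem step.** Solve $M(w)\Delta\hat y=-g^{(2)}(x^+,\hat y;\mu)$.
3. **Update.** Set $w_{k+1}=w+\Lambda\Delta w$, where $\Lambda=\operatorname{diag}(I,I,\alpha_rI,\alpha_\lambda I,\alpha_\sigma I)$.

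The step sizes are

$$
\alpha_u=\min\Big\{1,\ \gamma\min_{i:\,\Delta u_i<0}\frac{u_i}{-\Delta u_i}\Big\},\qquad u=r,\lambda,\sigma, \tag{10}
$$

where an empty minimum is $+\infty$. This rule keeps $u$ positive. Two block rows of the subproblem system will be used below:

$$
\lambda+\Delta\lambda=\sigma+\Delta\sigma,\qquad \sigma_i\Delta r_i+r_i\Delta\sigma_i=\mu-r_i\sigma_i. \tag{11}
$$

### 4.2. Convergence.

The following is Theorem 5.1 of [4], with one of (i)–(iii) added to its hypotheses.

**Theorem 4.1.** *Let Assumptions A.1–A.4 and Condition C.1 hold, and let $\mu_k=o(\|g_k\|)$ and $1-\gamma_k=o(1)$ in the sense of (4). Assume one of the following:*

*(i) $\lambda_0=\sigma_0$;*

*(ii) $\alpha_\lambda$ is chosen anywhere in $[\min\{\alpha_r,\alpha_\sigma\},1]$, instead of by (10);*

*(iii) $\mu_k\ge\kappa\|g_k\|^p$ for fixed $\kappa>0$ and $p\in(1,2)$.*

*Then, for $w_0$ sufficiently near $w^*$, the iterates are well defined and converge Q-superlinearly to $w^*$.*

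*Proof.* Consider one iteration with $\delta$ small. By (4), $\mu=O(\delta)$. By Proposition 3.1 and continuity, $K(w)$ and $M(w)$ have bounded inverses, so the iteration is well defined.

*The full step.* The master step is the $x$-component of the Newton step, so $x^+-x^*=O(\delta^2+\mu)$ by Proposition 3.2. Therefore (8), applied at $(x^+,\hat y)$, and $M(w)=M^*+O(\delta)$ give

$$
g^{(2)}(x^+,\hat y;\mu)=M(w)(\hat y-\hat y^*)+O(\delta^2+\mu).
$$

Multiplying by $M(w)^{-1}$ shows that the BDA direction satisfies (9). In particular, $\Delta w=O(\delta)$.

*The step sizes.* By (11),

$$
\frac{\Delta r_i}{r_i}+\frac{\Delta\sigma_i}{\sigma_i}=\frac{\mu}{r_i\sigma_i}-1>-1.
$$

By A.3, one of the two denominators on the left is bounded away from zero, so its quotient is $O(\delta)$. Both quotients are therefore at least $-1-C\delta$ for a constant $C>0$, and

$$
\alpha_r,\ \alpha_\sigma\ \ge\ \gamma/(1+C\delta). \tag{12}
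$$

The same bound holds for $\alpha_\lambda$. In case (i), (11) shows by induction that $\lambda=\sigma$, $\Delta\lambda=\Delta\sigma$, and $\alpha_\lambda=\alpha_\sigma$ at every iteration. Case (ii) is immediate. In case (iii), $\lambda_i+\Delta\lambda_i$ is close to $\sigma_i^*>0$ for $i\in\mathcal I$. For $i\notin\mathcal I$ it equals $(\mu-\sigma_i\Delta r_i)/r_i$, which is positive because $\sigma_i\Delta r_i=O(\delta^2)$. Hence $\alpha_\lambda\ge\gamma$.

*The rate.* We have $w_{k+1}-w^*=(w+\Delta w-w^*)-(I-\Lambda)\Delta w$ and $\|I-\Lambda\|\le1-\gamma+C\delta$. By (9) and (4), there are $C',\rho>0$ such that

$$
\delta_{k+1}\le C'\big(\delta_k+\theta(k,\|g_k\|)\big)\,\delta_k\qquad\text{whenever }\delta_k\le\rho.
$$

The factor multiplying $\delta_k$ is at most some $L\ge1$. After reducing $\rho$, it is at most $1/2$ from some fixed index $k_0$ on. If $\delta_0\le\rho L^{-k_0}$, then $\delta_k\le\rho$ for all $k$, and $\delta_k\to0$. The factor then tends to zero. $\square$

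Condition (i) is easy to arrange. Since $\lambda^*=\sigma^*$, overwriting $\lambda_0$ by $\sigma_0$ multiplies $\delta_0$ by at most $\sqrt2$.

### 4.3. Discussion.

The bound (12) comes from the complementarity equation, in which $\lambda$ does not appear. Inequality (67) of [4] nevertheless treats all three step sizes alike. The following example, on which no other proof depends, shows that this gap cannot be closed without an added condition. Consider

$$
\min\ \tfrac12x^2+y\quad\text{s.t.}\quad c(x,y)=(y,1,1)\ge0. \tag{13}
$$

Here $z^*=0$, $r^*=(0,1,1)$, and $\lambda^*=\sigma^*=(1,0,0)$. Assumptions A.1–A.4 and Condition C.1 hold.

**Proposition 4.1.** *Let $\gamma_k=1-2^{-4^k}$. There are starting points arbitrarily near $w^*$, with $r_0,\lambda_0,\sigma_0>0$, and parameters $0<\mu_k\le2^{-k}\|g_k\|$, for which the algorithm of §4.1 applied to (13) has $\lambda_k\not\to\lambda^*$.*

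*Proof.* Put $s=\lambda+\Delta\lambda=\sigma+\Delta\sigma$. For $r,\sigma>0$ the direction is uniquely defined, with

$$
s_1=1,\quad \Delta r_1=\frac{\mu-r_1}{\sigma_1},\qquad \Delta r_i=1-r_i,\quad s_i=\frac{\mu-\sigma_i(1-r_i)}{r_i}\quad(i=2,3).
$$

For $0<\varepsilon<1/4$, and $\ell_0\in(0,\varepsilon)$ to be fixed below, start from

$$
z_0=(0,\varepsilon),\quad r_0=(\varepsilon,1-2\varepsilon,1-\varepsilon),\quad \sigma_0=(1-\varepsilon,\varepsilon,\varepsilon),\quad\lambda_0=(1-\varepsilon,\varepsilon,\ell_0).
$$

Let $t_k=\varepsilon^{3^k}$. We first choose the $\mu_k$ so that iterate $k$ satisfies

$$
r_2>\tfrac12,\qquad\sigma_2\le\varepsilon,\qquad\min\{1-\sigma_1,\ r_3-r_2,\ 1-r_3,\ \sigma_3\}\ge t_k. \tag{14}
$$

This holds for $k=0$. Assume it for $k$, and take $\mu=0$ for the moment. Then $\alpha_r=\gamma\sigma_1$ and $\alpha_\sigma=\gamma r_2$. The step increases $r_2$, decreases $\sigma_2$, and multiplies the four numbers in the minimum by

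$$
1-\gamma r_2,\qquad1-\gamma\sigma_1,\qquad1-\gamma\sigma_1,\qquad1-\gamma r_2/r_3,
$$

each of which is at least $t_k$. Also $|s_2|<\varepsilon$ and $s_3\le-t_k^2$. The step is continuous in $\mu$, and $t_k^2>t_{k+1}$. Hence every sufficiently small $\mu_k>0$ gives (14) for $k+1$, together with

$$
|s_2|\le\varepsilon,\qquad s_3\le-t_{k+1}. \tag{15}
$$

Choose such a $\mu_k\le2^{-k}\|g_k\|$.

Now let $\ell_k=\ell_0\prod_{j<k}(1-\gamma_j)$ and $\beta_k=\ell_k/t_{k+1}$. The series $\sum\beta_k$ converges and is proportional to $\ell_0$. Fix $\ell_0$ so that its sum is at most $1/8$. We show by induction that $\lambda_{k,3}=\ell_k$, and that $\alpha_{\lambda,j}\le\beta_j$ for all $j<k$.

Suppose this holds for $k$. Each update replaces $\lambda$ by a convex combination of $\lambda$ and $s$, so $\lambda_1\le1$, $0<\lambda_2\le\varepsilon$, and $|\Delta\lambda_2|\le2\varepsilon$ throughout. Thus $\lambda_{k,2}\ge\varepsilon-2\varepsilon\sum\beta_j\ge3\varepsilon/4$. In (10) for $\lambda$, index 1 does not occur, and the ratio for index 2, if it occurs, is at least $3/8$. By (15), the ratio for index 3 is at most $\beta_k\le1/8$. So index 3 determines the step, which gives $\alpha_{\lambda,k}\le\beta_k$ and $\lambda_{k+1,3}=(1-\gamma_k)\ell_k=\ell_{k+1}$.

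It follows that $1-\lambda_{k,1}=\varepsilon\prod_{j<k}(1-\alpha_{\lambda,j})\ge7\varepsilon/8$ for all $k$. $\square$

## 5. The modified SIPM.

Condition C.1 is not assumed in this section.

### 5.1. The method.

The method of [4, Figure 6] uses a matrix modification and a step-size rule due to Vicente and Wright [10]. Fix $\tau\in(1,2)$. Given $w=w_k$ and $\mu_k,\mu_k^{\min}>0$, form

$$
\tilde w=\big(x,\ y,\ \max(r,\mu_k^{\min}e),\ \lambda,\ \max(\sigma,\mu_k^{\min}e)\big),
$$

with componentwise maxima. Solve (5)–(6) with all matrices evaluated at $\tilde w$ and with residual $g(w;\mu_k)$. This is block elimination for the system $K(\tilde w)\Delta w=-g(w;\mu_k)$, which is (104) in [4]. Set $w_{k+1}=w+\Delta w$ if

$$
\|(r+\Delta r,\lambda+\Delta\lambda,\sigma+\Delta\sigma)_-\|\le\|g_k\|^\tau\quad\text{and}\quad\|g(w+\Delta w;0)\|\le\|g_k\|^\tau, \tag{16}
$$

where $(\cdot)_-$ is the negative part. Otherwise, scale $\Delta w$ by the smallest of the step sizes (10).

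### 5.2. Nonsingularity of $M$.

Although $M^*$ may be singular, the next proposition shows that $M$ is nonsingular at nearby interior points.

**Proposition 5.1.** *Under Assumptions A.1, A.3, and A.4, $M(w)$ is nonsingular for all $w$ sufficiently near $w^*$ with $r,\sigma>0$.*

*Proof.* Otherwise there is a sequence of such points tending to $w^*$, each with a nonzero solution $d$ of (7). Since $r>0$, $d_z=0$ would imply $d=0$. We may thus assume that $\|d_z\|=1$ and, along a subsequence, that $d_z\to u\ne0$. By (7),

$$
d_z^THd_z=-\sum_i\frac{\sigma_i}{r_i}(B_id_z)^2\le0.
$$

The left side is bounded, and $\sigma_i/r_i\to\infty$ for $i\in\mathcal I$ by A.3. Hence $B_i^*u=0$ for $i\in\mathcal I$, while $u^TH^*u\le0$. This contradicts A.4. $\square$

### 5.3. Quadratic convergence.

The following result contains Theorem 7.1 of [4].

**Theorem 5.1.** *Let Assumptions A.1–A.4 hold, and let $0<\mu_k=O(\|g_k\|^2)$ and $0<\mu_k^{\min}=O(\|g_k\|)$. Then, for $w_0$ sufficiently near $w^*$, the modified SIPM is well defined, takes only unit steps, and converges Q-quadratically to $w^*$.*

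*Proof.* Consider one iteration with $\delta$ small. Since $r^*,\sigma^*\ge0$ and $\mu_k^{\min}=O(\delta)$, we have $\tilde w-w^*=O(\delta)$. Propositions 3.2 and 5.1 show that $K(\tilde w)$ and $M(\tilde w)$ are nonsingular, so the direction is well defined. By (9), $w+\Delta w-w^*=O(\delta^2)$.

Because $r^*,\lambda^*,\sigma^*\ge0$ and $g(w^*;0)=0$, both left sides in (16) are $O(\delta^2)$. The right sides are $\Theta(\delta^\tau)$ with $\tau<2$, so the unit step is accepted. Thus $\delta_{k+1}\le C\delta_k^2\le\delta_k/2$ for a constant $C$ whenever $\delta_k$ is small enough, and induction completes the proof. $\square$

Theorem 7.1 of [4] has two further hypotheses. One is that $\mu_k^{\min}/\|g_k\|$ is bounded away from zero. The other is the strong Mangasarian-Fromovitz condition: some $\Delta y$ satisfies $\nabla_yc_i(z^*)\Delta y>0$ for all $i\in\mathcal I$. To secure the latter, [4, §6] reformulates the problem with an exact penalty. Our theorem shows that local convergence on (2) does not require this reformulation.

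For instance, take the example of [4],

$$
\min\ \tfrac12(x-2)^2+\tfrac12(y-1)^2\quad\text{s.t.}\quad2-x-y\ge0,\quad y-x\ge0.
$$

At the minimizer $(1,1)$, with multipliers $(\tfrac12,\tfrac12)$, the strong Mangasarian-Fromovitz condition fails. Assumptions A.1–A.4 hold, so the theorem applies directly.

## 6. Conclusions.

Both convergence results rest on the identities (7) and the expansion (8). Under Assumptions A.1–A.4 and the stated parameter rules, the modified SIPM converges quadratically with no constraint qualification on the subproblems. The Gauss-Seidel BDA converges superlinearly if, in addition, Condition C.1 and one of (i)–(iii) hold. Without (i)–(iii), its multipliers may fail to converge to the optimal ones. These results are local and assume exact arithmetic. In particular, Proposition 5.1 gives no uniform bound on $M^{-1}$.
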